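\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Linear Complexity Forces Low Rank:\\ A Converse to the Linformer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Self-attention can be approximated at linear cost when the attention matrix is close to low rank. We prove a converse that holds for each attention matrix individually and for all architectures at once. Present the $n$ tokens in random order, and let a network of any depth process their values, with arbitrary Lipschitz gates and free computation on the queries and keys. If the network has $O(n)$ edges, uses $O(1)$ address bits per token and has bounded sensitivity to the values, then a diagonal matrix plus a matrix of \emph{constant} rank is as accurate, up to any fixed additive error. For $sn$ edges and constant depth $L$, rank $O(s^L)$ suffices, and the exponent is optimal. It follows that approximating attention at depth $L$ takes $n^{1+1/L}$ edges in the worst case, up to a logarithmic factor. No complexity-theoretic hypothesis is used.
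\end{abstract}

\section{Introduction}

Self-attention~\cite{vaswani} lets every token read from every other token, at a cost quadratic in the sequence length $n$. Many replacements bring this cost down to $O(n)$. The Linformer of Wang et al.~\cite{linformer} came with a reason why a replacement should work: attention matrices in trained models have quickly decaying spectra, so the values can be passed through a bottleneck of small dimension $k$.

Other designs have no such bottleneck. Sparse patterns, long convolutions and recurrences all produce matrices of full rank, and they can be gated, stacked and interleaved with nonlinear layers. One might hope that some combination of them handles attention of high rank at linear cost. This leads to our question: \textit{is low rank one of many ways to make attention linear, or is it the only way?}

Earlier lower bounds do not decide this. Some assume an unproved hypothesis such as SETH, and others apply to one family of architectures at a time. They also exhibit particular hard inputs, so they do not say which attention matrices are easy.

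We show that \emph{efficient attention is low rank}. Once position carries no information, a stable network of linear size with few address bits gains essentially nothing over a truncated singular value decomposition. The spectrum, which Wang et al.\ measured to motivate one architecture, therefore limits the accuracy of all such networks. For ordered sequences with fixed keys and independent queries, we show similarly that each position can make do with a few fixed projections of the values. Applying our results to a retrieval head gives the trade-off between work and sequential operations in Table~\ref{tbl}.

\begin{table}[htbp]
\caption{Our bounds when the error, the sensitivity and the number of address bits per token are constant. The last column comes from classical switching networks.}
\label{tbl}
\centering\small
\begin{tabular}{lccc}
\toprule
 & Rank that matches & \multicolumn{2}{c}{Edges for worst-case attention}\\
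Depth & $sn$ edges & Necessary & Sufficient\\
\midrule
Constant $L$ & $O(s^L)$ & $\Omega(n^{1+1/L})$ & $O(n^{1+1/L}\log n)$\\
$O(\log n)$ & $e^{O(s\log 2s)}$ & $\Omega(n\log n)$ & $O(n\log n)$\\
Unrestricted & $e^{O(s\log 2s)}$ & $\Omega(n\log n/\log\log n)$ & $O(n\log n)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Backgrounds and Related works}

\subsection{Self-Attention and Attention Mechanisms}

An attention head with queries and keys $Q,K\in\R^{n\times d}$ multiplies each value channel $v\in\R^n$ by
\[
P=\mathrm{softmax}\big(QK^T/\sqrt d\big).
\]
Reordering the tokens by a permutation $\pi$ replaces $P$ by $P^\pi$, where $P^\pi_{ij}=P_{\pi(i)\pi(j)}$. We assume $n\ge2$. Our main theorems use only that the rows of $P$ have Euclidean norm at most $1$. They therefore apply at every head dimension and temperature. They also apply after the rows are rescaled to unit norm, which turns absolute error into relative error.

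A \emph{wiring} is a directed acyclic graph with $n$ sources marked as inputs and $n$ other vertices, all sinks, marked as outputs. Its vertices other than the inputs are \emph{gates}, and its \emph{depth} is the length of a longest path. A \emph{network} on a wiring assigns to each gate a locally Lipschitz real function of its in-neighbors. It computes a map $f:\R^n\to\R^n$. Fan-in and Lipschitz constants are unrestricted.

Let $s,L\ge1$ and $b\ge0$. An \emph{$(s,L,b)$-mechanism} for $P$ consists of
\begin{itemize}
\item a list of at most $2^{bn}$ wirings, each with at most $sn$ edges and depth at most $L$, and
\item for every $\pi$, a network $f_\pi$ on one of these wirings.
\end{itemize}
Thus the gates may depend on the queries and keys in any way, and only the path of the values is charged. The list may be tailored to $P$. The parameter $b$ counts the \emph{address bits} per token spent on rewiring. The Linformer, kernel attention, fixed sparse patterns, convolutions, gated recurrences, and stacks of these with feed-forward layers all have $b=0$.

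For uniform $\pi$ and independent $v\sim N(0,I_n)$, the \emph{error} of the mechanism is
\[
\err=\frac1n\,\E\|f_\pi(v)-P^\pi v\|^2 .
\]
It has \emph{sensitivity} at most $\Lambda$ if its Jacobian satisfies $\E\|Df_\pi(v)\|_F^2\le\Lambda^2n$. This is a condition on the overall map, and intermediate quantities may be arbitrarily large. Exact attention has sensitivity at most $1$. A mechanism that is linear in $v$ and has $\err\le1$ has sensitivity at most $2$ by the triangle inequality, so for such mechanisms the condition is automatic.

\subsection{Related works}

\textbf{Low-Rank Attention}~\cite{linformer,katharopoulos,performer}: These methods use low rank as a sufficient condition, and Sui et al.~\cite{sui} bound the approximation rank in terms of the geometry of the queries and keys. Theorem~2 of~\cite{linformer} compares the error in output $i$ with the product of the norm of row $i$ and the norm of all the values. For Gaussian values this exceeds a typical output by a factor of order $\sqrt n$, so that statement does not conflict with our lower bounds.

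\textbf{Conditional Hardness}~\cite{keles,almansong,almanyu,gupta}: Under SETH, accurate attention needs nearly quadratic time on worst-case inputs in suitable regimes. Haverbeck et al.~\cite{haverbeck} study hardness at coarser accuracy. These results charge for finding the relevant keys, which is free in our model.

\textbf{Unconditional Bounds}: Communication and memory arguments limit recurrent, kernel and masked architectures on specific tasks~\cite{sanford,jelassi}. Saha et al.~\cite{saha} bound the size of arithmetic circuits with exponentials and logarithms that compute Transformers exactly. We allow approximation and arbitrary wirings, and we obtain a bound for every matrix. Arguments based only on small cuts cannot do this, because superconcentrators of linear size exist~\cite{valiant}.

\textbf{Switching Networks}: Routing all permutations along disjoint paths takes $\Omega(n\log n)$ edges~\cite{shannon}, and $\Omega(n^{1+1/L})$ edges at depth $L$~\cite{py}. These are the closest precedents for Table~\ref{tbl}. Their proofs count switch settings, so they do not cover real weights or gates that combine signals. Related bounds for Boolean circuits have been derived from the network coding conjecture~\cite{afshani}.

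\textbf{Dimension Counting}: Shoup and Smolensky~\cite{ss} observed that products of entries of a small, shallow linear circuit span a space of small dimension, and Raz~\cite{raz} developed this idea further. It is the starting point of our proof. We turn it into a correlation bound, which tolerates constant error and nonlinear gates, and we extend that bound to unrestricted depth. Studying smooth computation through its derivatives is also classical~\cite{abelson}.

\section{Efficient Attention is Low Rank}

A skip connection reproduces the diagonal of $P$ with $n$ edges, so the diagonal must be set aside. Write $M^\circ$ for a matrix $M$ with its diagonal replaced by zeros. With singular values in decreasing order, define the \emph{spectral tail}
\[
\tau_k(P)=\frac1n\sum_{j>k}\sigma_j(P^\circ)^2\in[0,1].
\]
Throughout, $\Lambda\ge1$, $0<\eta\le1$, and
\[
\gamma=\Big(\frac{\eta}{16\Lambda}\Big)^2\le\frac1{256}.
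\]

\begin{theorem}[bounded depth]\label{thm:depth}
Let $P\in\R^{n\times n}$ have rows of norm at most $1$. Put $u=s/\gamma$ and $\Phi=(1+u/L)^L(1+L/u)^u$. Every $(s,L,b)$-mechanism for $P$ with sensitivity at most $\Lambda$ satisfies
\[
\err\ \ge\ \tau_k(P)-\eta\qquad\text{for all integers } k\ge 15\,\gamma^{-3}\,2^{b/\gamma}\,\Phi .
\]
\end{theorem}

The inequality $1+x\le e^x$ gives
\begin{equation}\label{eq:phi}
\Phi\le\big(e(1+u/L)\big)^L\qquad\text{and}\qquad \Phi\le\big(e(1+L/u)\big)^u .
\end{equation}
For a single wiring of constant depth, one may thus take $k=O\big((\Lambda/\eta)^{2L+6}s^L\big)$, independently of $n$.

\emph{Main idea.} Each row of the Jacobian is a polynomial of degree at most $L$ in one variable per edge. The tensor product of $t\approx\gamma n$ rows therefore stays in a fixed subspace of dimension at most $\Phi^t$. After the top $k$ singular directions of $P^\circ$ are removed, the tensor product of $t$ randomly ordered rows has second moment at most $O(1/k)^t$ in every direction. For $k\gg\Phi$ it almost misses that subspace, so no Jacobian correlates with the spectral tail. Gaussian integration by parts converts this into a bound on the error. The proof is in Appendix~\ref{app:depth}.

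For a recurrent model the depth grows with $n$, and so does $\Phi$. The next theorem removes depth from the bound.

\begin{theorem}[any depth]\label{thm:any}
There is a constant $C$, depending only on $\Lambda/\eta$, with the following property. Let $P\in\R^{n\times n}$ have rows of norm at most $1$. Every $(s,\infty,b)$-mechanism for $P$ with sensitivity at most $\Lambda$ satisfies
\[
\err\ \ge\ \tau_k(P)-\eta\qquad\text{for all integers } k\ge \exp\big(C(b+s\log 2s)\big).
\]
\end{theorem}

\emph{Main idea.} We apply a Johnson--Lindenstrauss projection~\cite{jl} along the sequence, as Wang et al.\ do, but now as a tool for a lower bound. Projecting the Jacobian to $c$ dimensions amounts to running a linear network on $c$ test inputs. These runs satisfy bilinear equations whatever the depth, and B\'ezout's theorem then replaces the count of monomials. The proof is in Appendix~\ref{app:any}.

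\section{Model}

A very simple model attains the spectral tail. Let $UW$, with $U\in\R^{n\times k}$ and $W\in\R^{k\times n}$, be a best approximation of $(P^\pi)^\circ$ of rank at most $k$ in Frobenius norm. Set
\begin{equation}\label{eq:model}
f_\pi(v)=\mathrm{diag}(P^\pi)\,v+U(Wv).
\end{equation}
Its wiring is the value path of the Linformer with a skip connection, although here the projection $W$ depends on the tokens. It is a $(2k+1,2,0)$-mechanism with error exactly $\tau_k(P)$ and sensitivity at most $2$. This identifies the attention matrices that admit linear complexity.

\begin{corollary}[linear complexity is equivalent to low rank]
For any sequence of $n\times n$ attention matrices $P_n$, the following are equivalent.
\begin{enumerate}
\item For every $\epsilon>0$ there are constants $s,b,\Lambda$ such that every $P_n$ has an $(s,\infty,b)$-mechanism with sensitivity at most $\Lambda$ and error at most $\epsilon$.
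\item For every $\epsilon>0$ there is a constant $k$ such that $\tau_k(P_n)\le\epsilon$ for all $n$.
\end{enumerate}
\end{corollary}
\begin{proof}
We may assume $\epsilon\le1$. Given the first statement, Theorem~\ref{thm:any} with $\eta=\epsilon$ gives a constant $k$ with $\tau_k(P_n)\le2\epsilon$. Given the second, use~\eqref{eq:model}.
\end{proof}

\paragraph{Additional Settings} The same argument applies in two further situations.

\textbf{Ordered sequences:} Fix the keys, and draw the query at each position independently from a distribution that may depend on the position. Positional biases and causal masks are allowed. The rows of $P$ are then independent. A mechanism now chooses a network for each outcome of $P$, and its error and sensitivity are averaged over $P$ in place of $\pi$.

\begin{theorem}[fixed projections]\label{thm:ordered}
Let the rows $p_1,\dots,p_n$ of $P$ be independent, each taking finitely many values in the unit ball. Consider any mechanism with sensitivity at most $\Lambda$, and take $k$ as in Theorem~\ref{thm:depth} or~\ref{thm:any}. There are deterministic matrices $F_1,\dots,F_n$, each with at most $k$ orthonormal rows, such that
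\[
\frac1n\sum_i\E\big(\ip{p_i}{v}-\ip{F_ip_i}{F_iv}\big)^2\le\err+\eta .
\]
If the rows are identically distributed, all the $F_i$ can be taken equal.
\end{theorem}

The proof is in Appendix~\ref{app:ordered}. A sliding window is one possible choice of the $F_i$. In the identically distributed case, a single input-independent projection of the values suffices, which is the design of the Linformer.

\textbf{Equivariant networks:} The conclusion also holds for any small network whose overall function ignores order. Its wiring need not have any symmetry.

\begin{corollary}
Let $f$ be a network with at most $sn$ edges and depth at most $L$ that commutes with permutations of the coordinates. For almost every $v$, the matrix $J$ obtained from $Df(v)$ by normalizing its nonzero rows satisfies $\tau_k(J)\le\eta$. Here $k$ is as in Theorem~\ref{thm:depth} or~\ref{thm:any}, with $b=0$ and $\Lambda=1$.
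\end{corollary}
\begin{proof}
For almost every $v$, Lemma~\ref{lem:jac} below applies at all reorderings of $v$. The Jacobians there are the matrices $Df(v)^\pi$, so linear networks on the wiring of $f$ compute all of them. Rescaling the edges into the outputs gives a mechanism for $J$ with error $0$ and sensitivity at most $1$.
\end{proof}

\section{Worst-Case Results}

\subsection{Work and Sequential Operations}

Fix $0<\epsilon<1$, $\Lambda\ge1$, $b\ge0$ and a head dimension $d\ge2$. Let $N_L(n)$ be the least number of edges with which every $n\times n$ attention matrix has a mechanism of depth at most $L$, with $b$ address bits per token, sensitivity at most $\Lambda$ and error at most $\epsilon$.

\begin{theorem}[cost of attention]\label{thm:cost}
For fixed $L$,
\[
\Omega(n^{1+1/L})\le N_L(n)\le O\big(n^{1+1/L}(\log n)^{1-1/L}\big).
\]
For $L=\lceil C_0\log n\rceil$ with $C_0$ a sufficiently large constant, $N_L(n)=\Theta(n\log n)$. At unrestricted depth, $N_\infty(n)=\Omega(n\log n/\log\log n)$.
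\end{theorem}
\begin{proof}
For the lower bounds, let key $j$ be $x_j=(\cos(2\pi j/n),\sin(2\pi j/n))$, padded with zeros, and let query $j$ be $\beta x_{j+1}$. As $\beta\to\infty$, $P$ tends to a cyclic shift, which has zero diagonal and all singular values equal to $1$. Put $\eta=(1-\epsilon)/3$, and choose $\beta$ so that $\tau_k(P)\ge1-k/n-\eta$ for all $k$. Every $k$ allowed by Theorem~\ref{thm:depth} or~\ref{thm:any} then satisfies $\epsilon\ge1-k/n-2\eta$, that is, $k\ge\eta n$.

Hence $\Phi=\Omega(n)$. For fixed $L$, the first bound in~\eqref{eq:phi} gives $s=\Omega(n^{1/L})$. The second gives $u\log(e(1+L/u))\ge\log n-O(1)$, which forces $u=\Omega(\log n)$ when $L=O(\log n)$. Theorem~\ref{thm:any} gives $s\log2s=\Omega(\log n)$ at any depth.

For the upper bounds, a \emph{generalized connector} is a wiring in which every assignment of an input to each output is realized by vertex-disjoint trees rooted at the inputs. Such wirings exist with depth $L$ and $O(n^{1+1/L}(\log n)^{1-1/L})$ edges for fixed $L$~\cite{ffp}, and with depth $O(\log n)$ and $O(n\log n)$ edges~\cite{thompson}. With weights on its last edges, a generalized connector computes any matrix with one nonzero entry per row. Take $m=\lceil1/\epsilon\rceil$ copies with common inputs and outputs, and use them to compute the $m$ largest entries of each row of $P^\pi$. The remaining entries of a row are at most $1/m$ and sum to at most $1$. Their squares sum to at most $\epsilon$, so $\err\le\epsilon$. The sensitivity is at most $1$.
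\end{proof}

Depth one thus requires the $n^2$ edges of dense attention, and depth two requires the $n\sqrt n$ familiar from the Sparse Transformer~\cite{child}. The upper bounds also show that the exponent $L$ in Theorem~\ref{thm:depth} cannot be lowered, and that $s\log2s$ in Theorem~\ref{thm:any} cannot be replaced by $o(s)$.

\subsection{Role of the Hypotheses}

\textbf{Effect of sensitivity:} Some bound on $\Lambda$ is necessary. Cover most of the Gaussian mass by small disjoint closed boxes. One Lipschitz gate can output the index of the box containing $v$, and each output gate can decode it. This achieves any accuracy with $2n$ edges by packing the whole sequence into one real number. Since the sensitivity condition excludes such encodings, our theorems do not give lower bounds for Boolean circuits.

\textbf{Effect of address bits:} With $b=\log_2n$, each output can be wired directly to the value it needs. Conversely, Theorem~\ref{thm:any} shows that a mechanism of linear size and bounded sensitivity needs $b=\Omega(\log n)$ on the retrieval head above. Content-dependent memory access, as in the Reformer~\cite{reformer}, is therefore a real additional resource.

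\section{Conclusion}

For tokens in random order, stable mechanisms with boundedly many address bits per token achieve linear complexity exactly when the attention matrix is close to diagonal plus low rank. At constant depth, rank and edges per token are polynomially related. Our results concern average error on Gaussian values and count only the path of the values. We leave open whether the factor $\log\log n$ at unrestricted depth can be removed.

\section*{Broader Impact}
This work is theoretical. It may help to identify which attention heads can be replaced by cheaper layers, although our constants are too large for numerical predictions at present sequence lengths.

\appendix

\section{Proof of Theorem 1}\label{app:depth}

For a wiring $G$ with $N$ edges and weights $w\in\R^N$, let each gate output the weighted sum of its in-neighbors. Write $T_G(w)$ for the resulting $n\times n$ matrix and $T_{G,i}(w)$ for its $i$th row, regarded as a vector. For a vector $a\ne0$ put $\hat a=a/\|a\|$, and put $\hat0=0$. Inner products of matrices are Frobenius inner products.

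\begin{lemma}\label{lem:jac}
If $f$ is a network on $G$, then for almost every $v$ there is $w$ with $Df(v)=T_G(w)$.
\end{lemma}
\begin{proof}
The value at each vertex is a locally Lipschitz function of $v$. By Rademacher's theorem, all these functions are differentiable at almost every $v$. Fix such a $v$. Consider a gate with value $h$ whose in-neighbors have values $h_1,\dots,h_r$.

If $y$ is orthogonal to every $\nabla h_j(v)$, then $h_j(v+\delta y)-h_j(v)=o(\delta)$ for all $j$. The gate is locally Lipschitz, so $h(v+\delta y)-h(v)=o(\delta)$, and $y$ is orthogonal to $\nabla h(v)$. Hence $\nabla h(v)$ is a linear combination of the $\nabla h_j(v)$. Use its coefficients as the weights into this gate, and proceed in topological order.
\end{proof}

Random vectors $\zeta_1,\dots,\zeta_n$ with finitely many values are \emph{dominated} by probability measures $\nu_1,\dots,\nu_n$ if, for every $I\subseteq[n]$, the law of $(\zeta_i)_{i\in I}$ is at most $e^{|I|}\bigotimes_{i\in I}\nu_i$. Applying a fixed map to each $\zeta_i$ and to the corresponding $\nu_i$ preserves domination. The \emph{second moment} of $\nu$ is the matrix $\int zz^T\,d\nu(z)$.

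\begin{lemma}\label{lem:count}
Let $x_1(w),\dots,x_n(w)$ be vector-valued functions. Suppose that, for each $I$ of size $t$, the coordinates of $\bigotimes_{i\in I}x_i(w)$ span a space of functions of dimension at most $D$. Let $\zeta_1,\dots,\zeta_n$ be dominated by measures whose second moments have operator norm at most $\lambda$. Then, for $\theta>0$,
\[
\Pr\Big(\exists w:\ \ip{\hat x_i(w)}{\zeta_i}^2\ge\theta\text{ for at least $t$ indices }i\Big)\le\binom nt D\Big(\frac{e\lambda}{\theta}\Big)^t .
\]
\end{lemma}
\begin{proof}
Fix $I$ of size $t$. Expanding the coordinates in a basis of at most $D$ functions shows that all the tensors $\bigotimes_{i\in I}x_i(w)$ lie in one subspace of dimension at most $D$. Let $\Pi$ be the orthogonal projection onto it, and put $\zeta_I=\bigotimes_{i\in I}\zeta_i$.

If some $w$ satisfies the inequality for all $i\in I$, then $\bigotimes_{i\in I}\hat x_i(w)$ is a unit vector of the subspace, and so $\|\Pi\zeta_I\|^2\ge\theta^t$. If $\Sigma_i$ are the second moments of the dominating measures, then
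\[
\E\|\Pi\zeta_I\|^2\le e^t\,\mathrm{tr}\Big(\Pi\bigotimes_{i\in I}\Sigma_i\Big)\le e^tD\lambda^t .
\]
Apply Markov's inequality and sum over $I$.
\end{proof}

Call $\xi=(\xi_1,\dots,\xi_n)$ \emph{$\kappa$-spread} if it is dominated by measures $\mu_i$ on the unit ball of $\R^n$ whose second moments have operator norm at most $1/\kappa$. Its \emph{alignment} with the mechanism is
\[
\mathcal A(\xi)=\sup_{G,w}\ \sum_i\ip{\hat T_{G,i}(w)}{\xi_i}^2 ,
\]
where $G$ ranges over the list of wirings. Each term of the sum is at most $1$.

\begin{lemma}\label{lem:shallow}
If $\xi$ is $\kappa$-spread and $\kappa\ge e^2\gamma^{-3}2^{b/\gamma}\Phi$, then $\E\mathcal A(\xi)\le4\gamma n$.
\end{lemma}
\begin{proof}
Put $t=\lceil\gamma n\rceil$, so that each wiring has $N\le ut$ edges. The entries of $T_G(w)$ are sums over paths, hence polynomials of degree at most $L$. Products of $t$ entries span a space of dimension at most
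\[
\binom{N+tL}{tL}\le\Phi^t .
\]
Here we used $\binom{x+y}{x}\le(1+y/x)^x(1+x/y)^y$, whose right side increases in both variables.

Apply Lemma~\ref{lem:count} with $x_i=T_{G,i}$, $\theta=\gamma$ and $\lambda=1/\kappa$, and sum over the wirings. The probability that some $G,w$ make at least $t$ terms of the sum at least $\gamma$ is at most
\[
2^{bn}\Big(\frac e\gamma\Big)^t\Phi^t\Big(\frac{e}{\kappa\gamma}\Big)^t\le\Big(\frac{e^2\,2^{b/\gamma}\Phi}{\kappa\gamma^2}\Big)^t\le\gamma .
\]
Outside this event, $\mathcal A(\xi)\le(t-1)+\gamma n\le2\gamma n$. On it, $\mathcal A(\xi)\le n$.
\end{proof}

The last lemma passes from alignment to error. It does not use the depth.

\begin{lemma}\label{lem:reduce}
If $\E\mathcal A(\xi)\le4\gamma n$ for every $(k/2)$-spread $\xi$, then $\err\ge\tau_k(P)-\eta$.
\end{lemma}
\begin{proof}
We may assume $k<n$ and $\err<\infty$. Let $f$ be one of the networks, and let $M,Z$ be fixed matrices. Since $f$ is locally Lipschitz with square-integrable Jacobian, Gaussian integration by parts gives $\E_v[f(v)v^T]=\E_v Df(v)$. The inequality $\|x\|^2\ge2\ip xy-\|y\|^2$, with $x=Mv-f(v)$ and $y=Zv$, therefore yields
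\begin{equation}\label{eq:stein}
\E_v\|Mv-f(v)\|^2\ge2\ip MZ-\|Z\|_F^2-2\,\E_v\ip{Df(v)}{Z}.
\end{equation}
If a matrix $Y$ has rows $\xi_1,\dots,\xi_n$, then Lemma~\ref{lem:jac} and Cauchy--Schwarz give, for almost every $v$,
\begin{equation}\label{eq:cs}
|\ip{Df(v)}{Y}|\le\|Df(v)\|_F\,\mathcal A(\xi)^{1/2}.
\end{equation}

\emph{The spectral tail.} Let $\Pi$ project onto the top $k$ right singular vectors of $P^\circ$, and put $X=P^\circ(I-\Pi)$. The rows of $X$ have norm at most $1$, and
\[
\|X\|_F^2=n\tau_k(P),\qquad\|X\|_{\rm op}^2\le n/k,\qquad\ip{P}{X^\circ}=\ip{P^\circ}{X}=\|X\|_F^2 .
\]
Use~\eqref{eq:stein} with $M=P^\pi$ and $Z=(X^\circ)^\pi$. Since $\|Z\|_F\le\|X\|_F$, averaging over $\pi$ gives
\begin{equation}\label{eq:main}
n\cdot\err\ge n\tau_k(P)-2\,\E\ip{Df_\pi(v)}{Z}.
\end{equation}

\emph{Decoupling rows from columns.} Let $A$ be an independent uniform subset of $[n]$ of size $m=\lceil n/2\rceil$. Let $Z_A$ agree with $Z$ on $A\times A^c$ and vanish elsewhere. An off-diagonal entry is kept with probability $p=m(n-m)/(n(n-1))\ge1/4$. As $Z$ has zero diagonal, $Z=p^{-1}\E_AZ_A$.

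Condition on $A$ and on the restriction of $\pi$ to $A^c$. The rows of $Z_A$ indexed by $A$ are then a uniformly random arrangement of $m$ fixed vectors. Up to the order of coordinates and added zeros, these vectors are the rows of a submatrix of $X$. Their empirical measure $\mu$ thus has second moment of norm at most $\|X\|_{\rm op}^2/m\le2/k$.

Drawing $j$ of $m$ indices without replacement has density at most
\[
\frac{m^j}{m(m-1)\cdots(m-j+1)}\le\frac{m^j}{(m!)^{j/m}}\le e^j
\]
with respect to drawing them independently. So the rows of $Z_A$ are conditionally $(k/2)$-spread, with $\mu_i=\mu$ for $i\in A$ and $\mu_i$ the point mass at $0$ otherwise. Their expected alignment is therefore at most $4\gamma n$. By~\eqref{eq:cs} and Cauchy--Schwarz,
\[
\E\ip{Df_\pi(v)}{Z}\le4\,\E|\ip{Df_\pi(v)}{Z_A}|\le4\sqrt{\Lambda^2n}\sqrt{4\gamma n}=\eta n/2 .
\]
Substituting in~\eqref{eq:main} proves the lemma.
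\end{proof}

Since $15>2e^2$, Lemmas~\ref{lem:shallow} and~\ref{lem:reduce} prove Theorem~\ref{thm:depth}.\qed

\section{Proof of Theorem 2}\label{app:any}

We use two results from algebraic geometry.
\begin{itemize}
\item \emph{Multihomogeneous B\'ezout bound}~\cite{ms}. A system of $N+M$ polynomial equations in $(w,z)\in\mathbb C^N\times\mathbb C^M$, each of degree at most $1$ in $w$ and at most $1$ in $z$, has at most $\binom{N+M}{N}$ isolated solutions.
\item \emph{Hilbert function bound}~\cite{chardin}. On an irreducible complex affine variety of dimension $N$ and degree $\Delta$, the polynomials of degree at most $r$ restrict to a space of dimension at most $\Delta\binom{N+r}{N}$.
\end{itemize}

\begin{lemma}\label{lem:hilbert}
Let $G$ have at most $sn$ edges and any depth. Let $R\in\R^{c\times n}$ and $r\le cn$. The products of $r$ coordinates of the vectors $RT_{G,1}(w),\dots,RT_{G,n}(w)$ span a space of functions of dimension at most $(e(1+c))^{2sn}$.
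\end{lemma}
\begin{proof}
Let $N$ be the number of edges, which we may assume positive. Run the linear network on each of the $c$ rows of $R$. For each gate $h$ with an incoming edge and each run $j$, introduce a variable $z_{h,j}$. There are $M\le cN$ such variables. They satisfy the $M$ equations
\[
z_{h,j}=\sum_{h'\to h}w_{h'\to h}\,z_{h',j},
\]
where the value at an input is an entry of $R$ and the value at a gate with no incoming edge is $0$.

Because $G$ is acyclic, the complex solution set is the graph of a polynomial map $w\mapsto z$. It is therefore irreducible of dimension $N$. Its degree is the number of solutions left after adding $N$ generic affine equations, which is at most $\binom{N+M}{N}$ by the B\'ezout bound.

The coordinates of $RT_{G,i}(w)$ are the values at output $i$ in the $c$ runs. By the Hilbert function bound, the dimension in question is at most $\binom{N+M}{N}\binom{N+r}{N}$. Now use $\binom{N+x}{N}\le(e(1+x/N))^N$, whose right side increases in $N$ and $x$, together with $N\le sn$ and $M,r\le csn$.
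\end{proof}

Let $g$ be the least positive integer such that, with $c=\lceil g\gamma^{-7}\rceil$,
\begin{equation}\label{eq:g}
\gamma g\ge b+1+2s\log_2\big(e(1+c)\big).
\end{equation}
The right side is $b+O_\gamma(s\log2g)$, so $g=O_\gamma(b+s\log2s)$. Also $g\ge1/\gamma$.

\begin{lemma}\label{lem:deep}
If $\xi$ is $\kappa$-spread and $\kappa\ge\gamma^{-7g}$, then $\E\mathcal A(\xi)\le4\gamma n$, whatever the depth.
\end{lemma}
\begin{proof}
Choose $G$ and $w$ as arbitrary functions of $\xi$, and put $a_i=\hat T_{G,i}(w)$. Call $i$ \emph{aligned} if $\ip{a_i}{\xi_i}^2\ge\gamma$. It suffices to show that the expected number of aligned indices is at most $3\gamma n$.

Let $R\in\R^{c\times n}$ have independent $N(0,1/c)$ entries, independent of $\xi$. Define $\psi(x)=Rx$ if $\|Rx\|\le2\|x\|$, and $\psi(x)=0$ otherwise.

\emph{Step 1: the projected tensor powers are spread out.} For fixed $R$, let $S_i$ be the second moment of $\psi(x)^{\otimes g}$ under $x\sim\mu_i$. Call $i$ \emph{good} if $\|S_i\|_{\rm op}\le\gamma^{2g}$. This property depends only on $R$. For independent $x,x'\sim\mu_i$,
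\[
\|S_i\|_F^2=\E_{x,x'}\ip{\psi(x)}{\psi(x')}^{2g}.
\]
Fix $x\neq0$ and $x'$, and write $x'=\ip x{x'}x/\|x\|^2+y$ with $y\perp x$. Then $Ry$ is independent of $Rx$. On the event $\|Rx\|\le2\|x\|$ we obtain
\[
|\ip{Rx}{Rx'}|\le4|\ip x{x'}|+2|\omega|/\sqrt c
\]
for a standard normal variable $\omega$. We have $\E\omega^{2g}=(2g-1)!!\le g^g$ and $\E\ip x{x'}^{2g}\le\E\ip x{x'}^2\le1/\kappa$. Since $\gamma\le1/256$,
\[
\E_R\|S_i\|_F^2\le\frac{64^g}{\kappa}+\Big(\frac{16g}{c}\Big)^g\le2\gamma^{6g}.
\]
By Markov's inequality, $i$ fails to be good with probability at most $2\gamma^{2g}\le\gamma/2$.

\emph{Step 2: alignment usually survives the projection.} Say that an aligned index $i$ \emph{survives} if it is good and
\[
\|Ra_i\|\le2,\qquad\|R\xi_i\|\le2\|\xi_i\|,\qquad|\ip{Ra_i}{R\xi_i}|\ge\sqrt\gamma/2 .
\]
For fixed $x,y$, the variable $\ip{Rx}{Ry}$ has mean $\ip xy$ and variance at most $2\|x\|^2\|y\|^2/c$. Given $\xi$, Chebyshev's inequality shows that one of the three displayed conditions fails with probability at most
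\[
\frac{4}{9c}+\frac{8}{c\gamma}\le\frac\gamma2 .
\]
Together with Step 1, this shows that on average at most $\gamma n$ aligned indices fail to survive.

\emph{Step 3: few indices survive.} Fix $R$ and put $t=\lceil\gamma n\rceil$. Let $\zeta_i=\psi(\xi_i)^{\otimes g}$ for good $i$, and $\zeta_i=0$ otherwise. These vectors are dominated by measures whose second moments have norm at most $\lambda=\gamma^{2g}$. For each wiring in the list, put $x_i(w)=(RT_{G,i}(w))^{\otimes g}$. At the chosen $G$ and $w$, every surviving index satisfies
\[
\ip{\hat x_i(w)}{\zeta_i}^2\ge\theta,\qquad\text{where }\theta=(\gamma/16)^g .
\]
Note that $e\lambda/\theta=e(16\gamma)^g\le4^{-g}$. Apply Lemma~\ref{lem:count}, with the dimension bound of Lemma~\ref{lem:hilbert} for $r=gt\le cn$, and sum over the wirings. By~\eqref{eq:g}, the probability that at least $t$ indices survive is at most
\[
2^{bn}\,2^n\,\big(e(1+c)\big)^{2sn}\,4^{-gt}\le2^{\gamma gn}4^{-gt}\le2^{-g}\le\gamma .
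\]
The expected number of survivors is thus at most $(t-1)+\gamma n\le2\gamma n$. Adding the bound from Step 2 gives at most $3\gamma n$ aligned indices on average.
\end{proof}

Lemmas~\ref{lem:reduce} and~\ref{lem:deep} give $\err\ge\tau_k(P)-\eta$ for $k\ge2\gamma^{-7g}$. Since $g=O_\gamma(b+s\log2s)$, Theorem~\ref{thm:any} follows.\qed

\section{Proof of Theorem 3}\label{app:ordered}

If $k\ge n$, take $F_i=I$. Otherwise let the rows of $F_i$ be the top $k$ orthonormal eigenvectors of $\E p_ip_i^T$, chosen identically when these matrices coincide. Put $\xi_i=p_i-F_i^TF_ip_i$, and let $Z$ have rows $\xi_i$. The left side of the claimed inequality equals $\E\|Z\|_F^2/n$.

The $\xi_i$ are independent and lie in the unit ball. Their second moments have norm at most $1/k$, because $\E p_ip_i^T$ has trace at most $1$. Thus $\xi$ is $k$-spread, and Lemma~\ref{lem:shallow} or~\ref{lem:deep} gives $\E\mathcal A(\xi)\le4\gamma n$. Since $\ip PZ=\|Z\|_F^2$, inequalities~\eqref{eq:stein} and~\eqref{eq:cs} give
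\[
n\cdot\err\ge\E\|Z\|_F^2-2\sqrt{\Lambda^2n}\sqrt{4\gamma n}\ge\E\|Z\|_F^2-\eta n .
\]
This is the claimed inequality.\qed

\end{document}
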